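# Between the Arithmetic and the Harmonic Mean: Heterogeneous Asynchronous Optimization with Randomly Assigned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise term in the time complexity of parallel stochastic optimization scales with the harmonic mean of the worker computation times when the workers share their data, and with the arithmetic mean when they do not. Tyurin (2026) showed that weak interpolation does not remove this gap in the worst case, and closed it under two stronger assumptions that let every worker solve the problem alone. We ask what happens under weak interpolation when the datasets are arbitrary but are assigned to the workers at random.

The answer is a classical *mixed mean*: the average, over all $k$-element sets of workers, of their harmonic mean time. Here $k$ is the number of workers divided by the condition number. We prove a lower bound of this form for all randomized methods. A new method attains it with $k$ reduced by a universal factor, and with the exact $k$, up to logarithms, in a broad parameter range. For polynomially growing times and small target errors, the bounds match up to constants. In particular, with $n$ workers, times $\tau_i=i^2$ and a bounded condition number, random assignment closes a gap of order $n$.

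## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{j=1}^n f_j(x)\Big\},\qquad f_j(x):=\mathbb E_{\xi\sim\mathcal D_j}[f_j(x;\xi)].$$
We call $f_j$, together with its stochastic gradient oracle, *dataset* $j$. Each of $n$ workers holds one dataset. Let $\operatorname{dist}(x)$ be the distance from $x$ to the set of minimizers of $f$. Starting from $x^0$ with $\operatorname{dist}(x^0)\le R$, we seek an *$\varepsilon$-solution*, a random point $\bar x$ with $\mathbb E\operatorname{dist}(\bar x)^2\le\varepsilon$.

**Assumption 1.1 (Convexity and local smoothness).** Every $f_j$ is convex and $L$-smooth, and $f$ attains its minimum $f^*$.

**Assumption 1.2 (Noise).** Every query uses a fresh sample. It returns an unbiased estimate of $\nabla f_j(x)$ with variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 1.3 (Global PŁ condition).** For some $\mu\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

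**Assumption 1.4 (Weak interpolation).** Every minimizer of $f$ minimizes every $f_j$.

We use the *fixed computation model*. Worker $i$ needs at most $\tau_i$ seconds per stochastic gradient, where $0<\tau_1\le\dots\le\tau_n$. In lower bounds it needs exactly $\tau_i$ seconds. Communication and server computations are free.

**Notations.** Let $[n]:=\{1,\dots,n\}$ and
$$\kappa:=L/\mu,\qquad k:=\lceil n/\kappa\rceil,\qquad \ell:=\max\{22,\lceil\ln(R^2/\varepsilon)\rceil\}.$$
For a set $A$ of workers, let $H(A):=|A|/\sum_{i\in A}\tau_i^{-1}$. The *mixed mean of order* $r$ is
$$M_r:=\binom nr^{-1}\sum_{A\subseteq[n],\ |A|=r}H(A).$$
Such means were studied by Carlson, Meany and Nelson (1971). Jensen's inequality gives $M_1\ge M_2\ge\dots\ge M_n$. The two ends are the arithmetic mean $M_1$ and the harmonic mean $M_n$. Unless stated otherwise, asymptotic notation hides only universal constants.

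### 1.1 Previous work

**The two means.** Tyurin and Richtárik (2023) introduced Rennala SGD for identical datasets and Malenia SGD for arbitrary ones. In our setting, their time complexities are, up to a logarithm (Tyurin, 2026),
$$\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(\kappa+\frac{\sigma^2}{m\mu^2\varepsilon}\Big)\qquad\text{and}\qquad\tau_n\kappa+M_1\frac{\sigma^2}{n\mu^2\varepsilon},\tag{1}$$
respectively. As $\varepsilon\to0$, the first behaves like $M_n\sigma^2/(n\mu^2\varepsilon)$. Recent asynchronous methods for nonconvex heterogeneous problems also depend on the arithmetic mean (Maranjyan and Richtárik, 2026; Mahran et al., 2026).

**Interpolation.** The closest work is Tyurin (2026). It extends the first bound in (1) to different datasets under two further assumptions:

- *strong interpolation*: all $f_j$ have the same set of minimizers;
- the *local PŁ condition*: every $f_j$ is $\mu$-PŁ.

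It also proves that $M_1$ returns if either one is removed. Those lower bounds are stated for $\kappa>2n$. The construction behind its Theorem 3.7 works whenever $\kappa\ge\tau_n/M_1$. However, it gives worker $i$ curvature proportional to $\tau_i$, so the most informative data sit on the slowest machines.

**Randomly sampled data.** Under interpolation, $O(\kappa\log(1/\varepsilon))$ independently sampled functions with exact gradients suffice, and $\Omega(\kappa)$ are necessary (Woodworth and Srebro, 2021). Novoselov et al. (2026) study interpolation with intermittent communication and identical workers. Reisizadeh et al. (2020) assume that all workers draw strongly convex losses from one distribution, and add workers from the fastest to the slowest. None of these works gives the minimax time for noisy, heterogeneous workers of unequal speeds.

When a scheduler hands out data shards, a machine's speed need not be related to the content of its shard. We model this as follows.

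**Assumption 1.5 (Random assignment).** The datasets are fixed first, possibly with knowledge of the times and the method. Worker $i$ then receives dataset $\pi(i)$, where $\pi$ is a uniformly random permutation. Expectations include $\pi$.

This assumption places no restriction on the functions, and datasets never move after the assignment.

> **Main question:** Which mean of $\tau_1,\dots,\tau_n$ governs the optimal time under weak interpolation when the datasets are assigned at random?

### 1.2 Contributions

**The mixed mean is necessary.** For small $\varepsilon$, every randomized method needs $\Omega(M_k\sigma^2/(n\mu^2\varepsilon))$ seconds (Theorem 2.1).

**The mixed mean is sufficient.** We introduce Ticket SGD. It attains the mixed mean of order $\Theta(k)$ with no logarithmic loss in the noise term (Theorem 3.2). It attains the exact order $k$, up to logarithms, when $\ell\le\kappa\le n/\ell^2$ (Theorem 3.3). For polynomially growing times, we obtain the optimal complexity up to constants (Corollary 3.4). No constant reweighting of SGD does this (Theorem 2.2).

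**Weak interpolation can bridge the gap.** Ticket SGD achieves the Rennala SGD bound of a cluster in which only the fastest $O(\kappa\ell)$ workers have been slowed down (Theorem 3.1). It needs neither strong interpolation nor the local PŁ condition.

*Table 1. The coefficient of $\sigma^2/(\mu^2\varepsilon)$ in the time complexity for small $\varepsilon$. The times $\tau_i=i^2$ appear in the experiments of Tyurin (2026). The first two rows omit logarithms.*

| Setting | General times | $\tau_i=i^2$, $3\le\kappa\le n$ |
|---|---|---|
| Strong interpolation and local PŁ (Tyurin, 2026) | $M_n/n$ | $\Theta(1)$ |
| Weak interpolation, worst assignment (Tyurin, 2026) | $M_1/n$, tight if $\kappa\ge\tau_n/M_1$ | $\Theta(n)$ |
| Weak interpolation, random assignment (**new**) | $\Omega(M_k/n)$ and $O(M_{\lceil k/10^4\rceil}/n)$ | $\Theta(\kappa)$ |

## 2 No Method Beats the Mixed Mean

**Theorem 2.1 (Lower Bound).** *Let Assumption 1.5 hold. For every randomized method and every time $t$, there is a problem in dimension $n$, satisfying Assumptions 1.1–1.4 and $\operatorname{dist}(x^0)\le R$, on which the output $\bar x$ at time $t$ obeys*
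$$\mathbb E\operatorname{dist}(\bar x)^2\ge\mathbb E_A\bigg[\Big(\frac{10}{R^2}+\frac{2n\mu^2}{k\sigma^2}\sum_{i\in A}\Big\lfloor\frac t{\tau_i}\Big\rfloor\Big)^{-1}\bigg].\tag{2}$$
*Here $A$ is a uniform $k$-subset of $[n]$. In particular, $\bar x$ is not an $\varepsilon$-solution in either of the following cases:*

*(a) $\varepsilon\le\dfrac{R^2M_k}{40\tau_n}$ and $t\le\dfrac{M_k\,\sigma^2}{8n\mu^2\varepsilon}$;*

*(b) $8\le\kappa\le n$ and $t<\tau_{m+1}$ for an integer $0\le m\le\frac14\min\{n,\kappa\ln\frac{R^2}{20\varepsilon}\}$.*

*The problem can also be required to satisfy either one of strong interpolation and the local PŁ condition. In dimension $\binom nk$, the same conclusions hold for every fixed assignment.*

A dataset supplies curvature at most $L$ in any direction, and the total must be $n\mu$. The construction therefore gives each coordinate to only $k$ datasets. A coordinate held by the workers in $A$ costs $H(A)$, and averaging over coordinates produces $M_k$. For $\kappa\ge n$ we have $k=1$, which recovers the arithmetic mean.

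Tyurin (2026) places Rennala SGD and Malenia SGD in one family of weighted methods, and reports no regime in which another method beats both. Under random assignment, no constant choice of weights is optimal.

**Theorem 2.2 (Lower Bound for constant weights).** *Let $\varepsilon\le R^2/(4\binom nk)$. Consider the iteration $x\leftarrow x-\sum_i\omega_ig_i$, where $g_i$ is a minibatch gradient of worker $i$, and the weights $\omega_i\ge0$ and batch sizes are fixed in advance. There is a problem satisfying Assumptions 1.1–1.5 on which its last iterate is not an $\varepsilon$-solution before time*
$$\frac3{32}\sqrt{\frac kn\,M_n\,H(\{n-k+1,\dots,n\})}\;\frac{\sigma^2}{n\mu^2\varepsilon}.$$

For $\tau_i=i^2$ and $\kappa=3$, this exceeds the optimal time by a factor $\Omega(\sqrt n)$.

> **Takeaway 1:** Under weak interpolation, the best possible dependence on the times is $M_k$, and constant weights can be far from it.

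## 3 Random Assignment Attains the Mixed Mean

### 3.1 Slow workers first, fast workers last

A proximal step on $\Theta(\kappa)$ fresh random datasets shrinks the error by a constant factor. Noise from early steps is damped by the later ones, so early steps need few gradients and can rely on slow workers. We save the fastest workers for the end.

Two difficulties remain. First, slow workers must also help in late steps, because together they may supply most of the computing power. Second, reusing a worker makes its dataset dependent on the iterate. Even the unused datasets depend on the iterate, since they form the complement of the used ones.

We resolve both with *tickets* $v=1,2,\dots$. Each ticket is hosted by a worker, and a worker may host several. We choose the hosts so that the datasets behind the tickets are independent, while small tickets land on fast workers.

A *plan* consists of:

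- positive integers $N,b,K,S$ with $b+n/5\le N\le n$, and positive numbers $\nu,\lambda,\Gamma_1,\dots,\Gamma_S$;
- a nondecreasing map $\rho$ from tickets to $[N]$ with $\rho(v+1)\le\rho(v)+5$;
- for each stage $s\in[S]$, an integer $v_s$ with $m_s:=\rho(v_s)<n$, a *core* of $b$ tickets in $[v_s]$, and a residue class of tickets modulo some $q_s$.

All cores and classes must be pairwise disjoint. The *helpers* of stage $s$ are the first $\lfloor n/(5q_s)\rfloor$ members of its class that exceed $v_s$. Let $V_s$ consist of the core and the helpers. Put $Q:=\nu/(\lambda+L/b)$ and define the round length
$$\Delta_s:=\min\Big\{\Delta:\ \sum_{i>m_s}\lfloor\Delta/\tau_i\rfloor\ge1+5q_s\Gamma_s\Big\}.\tag{3}$$
For $v\in V_s$, the batch size and weight are
$$B_v:=\big\lfloor\Delta_s/\tau_{\rho(\max\{v,v_s\})}\big\rfloor,\qquad w_v:=B_v\Big/\sum_{u\in V_s}B_u .$$
All of these quantities are deterministic.

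> **Algorithm 1: Ticket SGD**
>
> 1. Draw independent uniform labels $a_v\in[N]$ for all $v\le\max\bigcup_sV_s$. Set the host $h(v):=i$ if $a_v$ equals the $i$-th distinct label to appear. Redraw all labels until $h(v)\le\rho(v)$ for all $v$.
> 2. Set $x:=x^0$. For $s=S,S-1,\dots,1$:
>    - With probability $1/(1+Q)$, let $V:=V_s$. Otherwise, draw $u\in V_s$ with probability $w_u$ and let $V:=\{v\in V_s:v<u\}$.
>    - Let $W_i$ be the sum of $w_v$, and $\beta_i$ the maximum of $B_v$, over $v\in V$ with $h(v)=i$. Set $y:=x$.
>    - Repeat $K$ times: every worker with $W_i>0$ averages $\beta_i$ stochastic gradients at $x$ into $g_i$, and the server sets $x\leftarrow x-\frac1{L+\lambda}\big(\sum_iW_ig_i+\lambda(x-y)\big)$.
> 3. Return $x$.

Each stage is an inexact minibatch proximal step. This building block is known: see Wang et al. (2017), Yuan and Li (2023) for quadratic growth, and Novoselov et al. (2026) for interpolation. The new parts are the tickets and the schedule. The plans are given in Appendix A. When there are too few workers for a plan, the method falls back on Malenia SGD with growing batches (Lemma C.2).

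### 3.2 Time complexity

Assumptions 1.1–1.5 hold throughout this subsection. The time bounds are deterministic.

**Theorem 3.1 (Upper Bound of Rennala type).** *Let $m_*:=\min\{n,2000\lceil\kappa\rceil\ell\}$. Ticket SGD finds an $\varepsilon$-solution in time*
$$O\bigg(\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\max\{\tau_i,\tau_{m_*}\}}\Big)^{-1}\Big(\kappa\ell+\frac{\sigma^2}{m\mu^2\varepsilon}\Big)\bigg).$$

This bound stays finite even if all but $O(\kappa\ell)$ workers become arbitrarily slow. By Theorem 2.1(b), that number of workers has the optimal order, including the logarithm, when $8\le\kappa\le n$ and $\varepsilon\le R^2/100$.

**Theorem 3.2 (Upper Bound by a mixed mean).** *Let $k':=\lceil k/10^4\rceil$. Ticket SGD finds an $\varepsilon$-solution in time*
$$O\Big(\tau_n\kappa\ell+M_{k'}\frac{\sigma^2}{n\mu^2\varepsilon}\Big).$$

Up to a constant, this noise term is the lower bound of Theorem 2.1(a) for condition number $10^4\kappa$. The next result removes the factor $10^4$ at a logarithmic price.

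**Theorem 3.3 (Upper Bound with the exact order).** *If $\ell\le\kappa\le n/\ell^2$, Ticket SGD finds an $\varepsilon$-solution in time*
$$O\Big(\ell^3\tau_n\kappa+\ell^{10}M_k\frac{\sigma^2}{n\mu^2\varepsilon}\Big).$$

If also $\varepsilon\le R^2M_k/(40\tau_n)$ and the noise term dominates, the optimal time is therefore $M_k\sigma^2/(n\mu^2\varepsilon)$ up to powers of $\ell$. For regular times, the answer has a closed form and there is no logarithmic loss.

**Corollary 3.4 (Optimal time complexity).** *Suppose that $\tau_j\le C(j/i)^p\tau_i$ for all $i\le j$, where $C\ge1$ and $p\ge0$. Let $\hat\kappa:=\min\{n,\lceil\kappa\rceil\}$. For all sufficiently small $\varepsilon$, the optimal time over all randomized methods is*
$$\Theta\bigg(\Big(\sum_{i=1}^n\frac1{\max\{\tau_i,\tau_{\hat\kappa}\}}\Big)^{-1}\frac{\sigma^2}{\mu^2\varepsilon}\bigg),$$
*with constants depending only on $C$ and $p$.*

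> **Takeaway 2:** With random assignment and polynomially growing times, heterogeneity costs as much as slowing the fastest $\hat\kappa$ workers to the pace of worker $\hat\kappa$.

## 4 Conclusions

Under weak interpolation and random assignment, the arithmetic and harmonic means are the two ends of one family. The ratio $n/\kappa$ selects the member that governs the noise term.

Several limitations remain. We have not optimized the noise-free terms or the numerical constants. For irregular times outside the range of Theorem 3.3, the means $M_k$ and $M_{k'}$ can differ by a large factor, and we do not know whether the exact order $k$ is always attainable. Finally, Ticket SGD uses the values $\tau_i$, which Rennala SGD does not need.

## A Proof of the Main Results

After subtracting constants, every $f_j$ is nonnegative and vanishes on the solution set. We use the standard inequalities
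$$f(x)\ge\tfrac\mu2\operatorname{dist}(x)^2,\qquad f_j(x)\le\tfrac L2\operatorname{dist}(x)^2,\qquad\|\nabla f_j(x)\|^2\le2Lf_j(x).\tag{4}$$
The first follows from the PŁ condition (Karimi et al., 2016), and the others from smoothness. Write $\Sigma_m:=\sum_{i>m}1/\tau_i$.

### A.1 Analysis of a general plan

The first lemma telescopes optimal values, as in the usual analysis of follow-the-regularized-leader.

**Lemma A.1.** *Let $P$ be a set of datasets with $\frac1{|P|}\sum_{j\in P}f_j\ge\frac\nu2\operatorname{dist}^2$. Let $j_1,\dots,j_r$ be independent and uniform on $P$. Fix a point $y$ and weights $w_1,\dots,w_r\in[0,1/b]$ with sum $1$. For $0\le u\le r$, let $x_u$ minimize*
$$\Psi_u(x):=\sum_{v\le u}w_vf_{j_v}(x)+\tfrac\lambda2\|x-y\|^2.$$
*Then $\|x_u-y\|\le\operatorname{dist}(y)$ and, with $Q=\nu/(\lambda+L/b)$,*
$$\mathbb E\operatorname{dist}(x_r)^2+Q\sum_{u=1}^rw_u\,\mathbb E\operatorname{dist}(x_{u-1})^2\le\operatorname{dist}(y)^2.$$

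*Proof.* Let $y_*$ be the solution closest to $y$. The first claim follows from
$$\tfrac\lambda2\|x_u-y\|^2\le\Psi_u(x_u)\le\Psi_u(y_*)=\tfrac\lambda2\operatorname{dist}(y)^2.$$

For $w>0$ and all $x,z$, smoothness, (4) and Cauchy–Schwarz give
$$f_j(z)\le\Big(\sqrt{f_j(x)}+\sqrt{L/2}\,\|x-z\|\Big)^2\le\Big(\frac1w+\frac L\lambda\Big)\Big(wf_j(x)+\frac\lambda2\|x-z\|^2\Big).$$
Since $\Psi_{u-1}$ is $\lambda$-strongly convex and $w_u\le1/b$, it follows that
$$\Psi_u(x_u)-\Psi_{u-1}(x_{u-1})\ge w_uf_{j_u}(x_u)+\frac\lambda2\|x_u-x_{u-1}\|^2\ge\frac{\lambda w_u}{\lambda+L/b}\,f_{j_u}(x_{u-1}).$$
The index $j_u$ is independent of $x_{u-1}$. Hence the expectation of the right side is at least $\frac\lambda2Qw_u\mathbb E\operatorname{dist}(x_{u-1})^2$.

Sum over $u$. We have $\Psi_0(x_0)=0$ and, by strong convexity, $\Psi_r(x_r)\le\Psi_r(y_*)-\frac\lambda2\operatorname{dist}(x_r)^2$. The second claim follows. ∎

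**Lemma A.2.** *Fix a plan such that $\frac1N\sum_{j\in P}f_j\ge\frac\nu2\operatorname{dist}^2$ for every set $P$ of $N$ datasets. Let $p_0>0$ be the probability that one draw of the labels is accepted, and let*
$$\alpha:=(1+Q)^{-1/2}+(1+\lambda/L)^{-K}.$$
*Then Algorithm 1 takes at most*
$$K\sum_{s=1}^S\Delta_s\le2KS\tau_n+5K\sum_{s=1}^S\frac{q_s\Gamma_s}{\Sigma_{m_s}}\tag{5}$$
*seconds, and its output satisfies*
$$\mathbb E\operatorname{dist}(\bar x)^2\le\frac1{p_0}\Big(\alpha^SR+\sum_{s=1}^S\frac{\alpha^{s-1}\sigma}{\sqrt{L\lambda\Gamma_s}}\Big)^2.\tag{6}$$

*Proof.* **Time.** Since $h(v)\le\rho(v)$, we have $B_v\tau_{h(v)}\le\Delta_s$ for $v\in V_s$. So each round of stage $s$ takes at most $\Delta_s$ seconds. Using $\lfloor z\rfloor\ge z-1$ in (3) gives
$$\Delta_s\le\frac{1+(n-m_s)+5q_s\Gamma_s}{\Sigma_{m_s}}.$$
Now (5) follows from $\Sigma_{m_s}\ge(n-m_s)/\tau_n$ and $m_s<n$.

**Batch sizes.** Let $B:=\sum_{v\in V_s}B_v$. Take an integer $z\ge1$ with $m_s+5zq_s\le n$. The $z$-th helper exists and is at most $v_s+zq_s$, so its value of $\rho$ is at most $m_s+5zq_s$. For $z=0$, use one core ticket. Since the times are sorted,
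$$B\ge\sum_{z\ge0:\ m_s+5zq_s\le n}\Big\lfloor\frac{\Delta_s}{\tau_{m_s+5zq_s}}\Big\rfloor\ge\frac1{5q_s}\sum_{i\ge m_s}\Big\lfloor\frac{\Delta_s}{\tau_i}\Big\rfloor>\Gamma_s.$$
The $b$ core tickets share the largest batch size, so $w_v\le1/b$.

**Independence.** Consider the process that accepts the first draw of labels unconditionally. Algorithm 1 is this process conditioned on an event of probability $p_0$. It therefore suffices to prove (6), without the factor $1/p_0$, for the unconditioned process.

Condition on $P:=\pi([N])$ and put $j_v:=\pi(h(v))$. The pattern of equalities among the $j_v$ is that of the independent uniform labels $a_v$. Given this pattern, the distinct values $\pi(1),\pi(2),\dots$ form a uniform sample without replacement from $P$. An independent uniform sequence on $P$ has the same two properties, and they determine its law. Hence the $j_v$ are independent and uniform on $P$.

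Stage $s$ depends on the hosts and on $\pi$ only through $(j_v)_{v\in V_s}$, because two tickets share a host exactly when they share a dataset. The sets $V_s$ are disjoint. Thus the input $y$ of stage $s$ is independent of $(j_v)_{v\in V_s}$.

**One stage.** Let $F:=\sum_{v\in V}w_vf_{j_v}$, and let $\hat x$ minimize $F+\frac\lambda2\|\cdot-y\|^2$. By the distribution of $V$ and Lemma A.1,
$$\mathbb E\operatorname{dist}(\hat x)^2\le\frac{\mathbb E\operatorname{dist}(y)^2}{1+Q},\qquad\|\hat x-y\|\le\operatorname{dist}(y).$$

Given the datasets and $V$, the vector $\sum_iW_ig_i$ is unbiased for $\nabla F(x)$. Its variance is at most $\zeta:=\sigma^2\sum_{i:W_i>0}W_i^2/\beta_i$. Let $c_i$ be the number of tickets of $V_s$ hosted by worker $i$. Then $W_i\le c_i\beta_i/B$, so
$$\mathbb E\zeta\le\frac{\sigma^2}B\sum_{v\in V_s}w_v\,\mathbb Ec_{h(v)}=\frac{\sigma^2}B\Big(1+\frac{|V_s|-1}N\Big)\le\frac{2\sigma^2}{\Gamma_s}.$$
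The last step uses $|V_s|\le b+n/5\le N$.

Without noise, the update is
$$x\mapsto\tfrac L{L+\lambda}\big(x-\tfrac1L\nabla F(x)\big)+\tfrac\lambda{L+\lambda}\,y.$$
This map fixes $\hat x$. It is $\frac L{L+\lambda}$-Lipschitz because $F$ is convex and $L$-smooth. The output $x^+$ of the stage therefore satisfies
$$\mathbb E\|x^+-\hat x\|^2\le\Big(1+\frac\lambda L\Big)^{-2K}\mathbb E\operatorname{dist}(y)^2+\frac{\mathbb E\zeta}{(L+\lambda)^2-L^2}.$$
The last term is at most $\sigma^2/(L\lambda\Gamma_s)$. Minkowski's inequality gives
$$\sqrt{\mathbb E\operatorname{dist}(x^+)^2}\le\alpha\sqrt{\mathbb E\operatorname{dist}(y)^2}+\frac\sigma{\sqrt{L\lambda\Gamma_s}}.$$
Applying this for $s=S,\dots,1$ proves (6). ∎

### A.2 The first plan

Let $b:=\lceil96\kappa\rceil\le97\kappa$ and suppose $n\ge20b$. Take
$$N=n-\Big\lfloor\frac n{2\kappa}\Big\rfloor,\quad\nu=\frac\mu2,\quad\lambda=\frac Lb,\quad K=5b,\quad S=\ell,\quad\Gamma_s=\frac{10^5\sigma^2}{8^sL\mu\varepsilon},$$
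$$\rho(v)=\min\big\{N,\lfloor n(1-e^{-5v/n})\rfloor\big\},\qquad v_s=2bs,\qquad q_s=2^{s+1}.$$
The core of stage $s$ consists of the odd tickets in $(2b(s-1),2bs]$. Its class is $2^s$ modulo $2^{s+1}$. We have $N\ge n/2$ and $n-N\ge8$, and the requirements on a plan hold. Moreover,
$$m_s\le10bs,\qquad n-m_s\ge ne^{-10bs/n}\ge2^{-s}n.\tag{7}$$

**Lemma A.3.** *With this plan, Algorithm 1 returns an $\varepsilon$-solution in time*
$$O\Big(\tau_n\kappa\ell+\frac{\sigma^2}{\mu^2\varepsilon}\sum_{s=1}^S\frac{4^{-s}}{\Sigma_{m_s}}\Big).\tag{8}$$

*Proof.* **Growth.** By (4), every set $P$ of $N$ datasets satisfies
$$\sum_{j\in P}f_j\ge\Big(\frac{n\mu}2-\frac n{2\kappa}\cdot\frac L2\Big)\operatorname{dist}^2\ge\frac{N\nu}2\operatorname{dist}^2.$$

**Acceptance.** Let $D_v$ be the number of distinct labels among the first $v$ terms of an infinite sequence of labels, and let $Z_v:=N-D_v$. Then $\mathbb EZ_v=N(1-1/N)^v$, and $Z_v/\mathbb EZ_v$ is a martingale. The events that two given labels are unseen are negatively correlated, so $\operatorname{Var}Z_v\le\mathbb EZ_v$.

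Let $\bar v$ be the last index with $\mathbb EZ_{\bar v}\ge8$. Kolmogorov's maximal inequality for martingales gives
$$\mathbb P\big(\exists v\le\bar v:\ Z_v<\tfrac12\mathbb EZ_v\big)\le\frac{4\operatorname{Var}Z_{\bar v}}{(\mathbb EZ_{\bar v})^2}\le\frac12.$$
Outside this event, $Z_v\ge\frac12\mathbb EZ_v-4$ for every $v$. Since $n-N\ge8$ and $N\ge n/2$, we then have
$$n-D_v=Z_v+(n-N)\ge\tfrac n2(1-1/N)^v\ge\tfrac n2\,16^{-v/n}.$$
For $v\ge n/2$, this is at least $n\,64^{-v/n}$. For $v\le n/2$, we always have $n-D_v\ge n-v\ge n\,4^{-v/n}$. In both cases $D_v\le n(1-e^{-5v/n})$, and hence $h(v)\le D_v\le\rho(v)$. Thus $p_0\ge1/2$.

**Error and time.** Here $Q=b/(4\kappa)\ge24$, so $\alpha\le\frac15+2^{-5}<\frac14$. Also $L\lambda\ge L\mu/97$. The bracket in (6) is at most
$$4^{-\ell}R+\sqrt{97\cdot10^{-5}\,\varepsilon}\,\sum_{s\ge1}4^{1-s}8^{s/2}\le\tfrac13\sqrt\varepsilon+\tfrac13\sqrt\varepsilon,$$
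because the series is less than $10$. The error is therefore at most $\frac89\varepsilon$. Substituting the parameters into (5) gives (8). ∎

**Proof of Theorem 3.1.** If $m_*=n$, the claim follows from Lemma C.2 and $M_1\le\tau_n$. Otherwise $n>m_*\ge20b\ell$, so the first plan applies, and (7) gives $m_s\le m_*/2$.

Put $\hat\tau_i:=\max\{\tau_i,\tau_{m_*}\}$. The first $m_*$ of these numbers are equal. Hence, for every $m\in[n]$,
$$\sum_{i>m_s}\Big\lfloor\frac\Delta{\tau_i}\Big\rfloor\ge\frac12\sum_{i=1}^n\Big\lfloor\frac\Delta{\hat\tau_i}\Big\rfloor\ge\frac12\Big(\Delta\sum_{i\le m}\frac1{\hat\tau_i}-m\Big).$$
By (3), $\Delta_s\le(m+2+10q_s\Gamma_s)/\sum_{i\le m}\hat\tau_i^{-1}$. The running time is at most $K\sum_s\Delta_s$. It remains to use $KS=O(\kappa\ell)$ and $K\sum_sq_s\Gamma_s=O(\sigma^2/(\mu^2\varepsilon))$. ∎

**Proof of Theorem 3.2.** If $n\le10^4\kappa$, then $k'=1$ and Lemma C.2 applies. Otherwise the first plan applies, $2\le k'\le2n/(10^4\kappa)$, and $2k'\le n-N\le n-m_s$. Therefore
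$$1+\frac{m_s}{n-m_s-k'}\le1+\frac{2m_s}{n-m_s}\le\Big(\frac n{n-m_s}\Big)^2.$$
Lemma C.1, the inequality $2(k'+1)\le3k'$ and (7) give
$$\frac1{\Sigma_{m_s}}\le\frac{M_{k'}}n\,e^{30k'bs/n}\le\frac{M_{k'}}n\,2^s.$$
The last step holds because $30k'b/n\le0.582<\ln2$. Substitute this into (8). ∎

**Proof of Corollary 3.4.** Let $G(m):=\sum_{i=1}^n1/\max\{\tau_i,\tau_m\}$. The growth condition implies
$$G(m)\le C\max\{1,m'/m\}^p\,G(m')\qquad\text{for all }m,m'\in[n].\tag{9}$$
In this proof, constants may depend on $C$ and $p$.

*Lower bound.* Let $m:=\lfloor n/(4k)\rfloor$. If $m\ge1$, then $m,k\le n/4$, and Lemma C.1 gives $M_k/n\ge1/(e\Sigma_m)$. If $m=0$, the same bound follows from $M_k\ge M_n$. Also $\Sigma_m\le G(m+1)$ and $m+1>n/(4k)\ge\hat\kappa/16$. By (9), $M_k/n=\Omega(1/G(\hat\kappa))$. Now apply Theorem 2.1(a).

*Upper bound.* If $n\le10^4\kappa$, then $M_1/n\le\tau_n/n=1/G(n)=O(1/G(\hat\kappa))$, and Lemma C.2 applies. Otherwise use the first plan, and put $m':=\min\{n,2m_s\}=O(s\hat\kappa)$.

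- If $2m_s\le n$, then $\Sigma_{m_s}\ge G(m')/2$.
- If $2m_s>n$, then (7) gives $\Sigma_{m_s}\ge(n-m_s)/\tau_n\ge2^{-s}G(m')$.

By (9), the sum in (8) is $O(\sum_s2^{-s}s^p/G(\hat\kappa))=O(1/G(\hat\kappa))$. The term $\tau_n\kappa\ell$ is of lower order as $\varepsilon\to0$. ∎

### A.3 The second plan

**Proof of Theorem 3.3.** Let $b:=\lceil\kappa/\ell\rceil$ and $\theta:=b/\kappa\in[1/\ell,2/\ell]$. Take
$$N=n,\quad\nu=\mu,\quad\rho(v)=\min\{v,n\},\quad\lambda=\frac L{b\ell}\ge\frac\mu2,$$
$$K=b\ell^2\le2\kappa\ell,\qquad S=\lceil2\ell/\theta\rceil\le2\ell^2.$$
Since $h(v)\le\min\{v,n\}$ always holds, $p_0=1$.

Split the tickets not divisible by $\ell$ into consecutive blocks of size $b$. The core of stage $s$ is the $s$-th block, and $v_s$ is its largest element. The class of stage $s$ is $s\ell$ modulo $q_s:=S\ell$. Then
$$m_s=v_s\le\frac{sb\ell}{\ell-1}\le\Big(1+\frac2\ell\Big)\theta s\kappa\le3\kappa\ell\le\frac{3n}\ell.\tag{10}$$

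**Error.** Here $Q=\theta/(1+1/\ell)$, so
$$\ln(1+Q)\ge\frac Q{1+Q}\ge\theta\Big(1-\frac3\ell\Big)\ge\theta-\frac6{\ell^2}.$$
Also $(1+\lambda/L)^{-K}\le2^{-\ell}\le\ell^{-2}$. Thus $\alpha\le(1+Q)^{-1/2}(1+2\ell^{-2})$, and $\alpha^2\le e^{-\theta+10/\ell^2}$. Consequently,
$$\alpha^{2s}\le e^{20-\theta s}\qquad\text{for }0\le s\le S.\tag{11}$$
In particular, $\alpha^{2S}R^2\le e^{20-2\ell}R^2\le\varepsilon/4$. Choose
$$\Gamma_s:=\frac{4S^2\alpha^{2(s-1)}\sigma^2}{L\lambda\varepsilon}.$$
Each term of the sum in (6) then equals $\sqrt\varepsilon/(2S)$. So the output is an $\varepsilon$-solution.

**Time.** We have $k+1\le(1+2/\ell^2)n/\kappa$ and $m_s+k\le5n/\ell$. By (10) and $\theta s\le3\ell$,
$$\frac{(k+1)m_s}{n-m_s-k}\le\theta s\,\frac{(1+2/\ell)(1+2/\ell^2)}{1-5/\ell}=\theta s+O(1).$$
Lemma C.1 gives $1/\Sigma_{m_s}=O(e^{\theta s}M_k/n)$. By (11), $\Gamma_s=O(S^2e^{-\theta s}\sigma^2/(L\mu\varepsilon))$. The two exponentials cancel in (5), and the time is
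$$O\Big(KS\tau_n+KS^4\ell\,\frac{M_k\sigma^2}{nL\mu\varepsilon}\Big)=O\Big(\ell^3\tau_n\kappa+\ell^{10}\frac{M_k\sigma^2}{n\mu^2\varepsilon}\Big).\qquad∎$$

## B Proof of Lower Bounds

**Construction.** Assume without loss of generality that $x^0=0$. Let $A_1,\dots,A_d$ be $k$-subsets of $[n]$ such that every $j$ belongs to exactly $d':=dk/n$ of them. We use either the $n$ cyclic intervals of length $k$ or all $\binom nk$ subsets.

Let $a:=n\mu/k\in[\mu,L]$, $\eta\in[0,a]$ and $\varphi\in[-R/\sqrt d,R/\sqrt d]^d$. Define
$$f_j(x):=\frac a2\sum_{c:\ j\in A_c}(x_c-\varphi_c)^2+\frac\eta2\sum_{c:\ j\notin A_c}(x_c-\varphi_c)^2.$$
The oracle of dataset $j$ adds independent centered Gaussian noise to each coordinate $c$. The variance is $\sigma^2/(2d')$ if $j\in A_c$, and $\sigma^2/(2d)$ otherwise. The total variance is at most $\sigma^2$.

Every $f_j$ is convex, $L$-smooth and minimized at $\varphi$. Moreover, $\|\varphi\|\le R$ and
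$$f(x)=\tfrac12\big(\mu+\eta(1-k/n)\big)\|x-\varphi\|^2.$$
So Assumptions 1.1–1.4 hold. If $\eta>0$, strong interpolation holds. If $\eta=0$, then $\|\nabla f_j\|^2=2af_j\ge2\mu f_j$, which is the local PŁ condition.

**Proof of Theorem 2.1.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\vartheta$ have the squared-cosine prior on $[-r,r]$, whose Fisher information is less than $9.9/r^2$. Suppose we observe independent variables $\mathcal N(a_u\vartheta,s_u^2)$. Then every estimator $\hat\vartheta$ satisfies
$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\Big(\frac{9.9}{r^2}+\sum_u\frac{a_u^2}{s_u^2}\Big)^{-1}.$$

Draw the $\varphi_c$ independently from this prior with $r=R/\sqrt d$, and reveal $\pi$ to the method. By time $t$, worker $i$ returns at most $N_i:=\lfloor t/\tau_i\rfloor$ gradients.

After subtracting a known multiple of the query and changing sign, coordinate $c$ of each gradient from worker $i$ becomes

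- $\mathcal N(a\varphi_c,\sigma^2/(2d'))$ if $\pi(i)\in A_c$;
- $\mathcal N(\eta\varphi_c,\sigma^2/(2d))$ otherwise.

These variables do not depend on the queries, so we may give the method all $N_i$ of them in advance.

Take either $\eta=0$, or $\eta>0$ so small that $2\eta^2\sum_iN_i/\sigma^2\le0.1/R^2$. Condition on $\pi$, the method's random seed, and the observations of all coordinates other than $c$. These are independent of $\varphi_c$. Since $2a^2d'=2n\mu^2d/k$, the van Trees inequality gives
$$\mathbb E\big[(\bar x_c-\varphi_c)^2\mid\pi\big]\ge\frac1d\Big(\frac{10}{R^2}+\frac{2n\mu^2}{k\sigma^2}\sum_{i\in\pi^{-1}(A_c)}N_i\Big)^{-1}.$$

Sum over $c$. If $\pi$ is uniform, each $\pi^{-1}(A_c)$ is a uniform $k$-subset. If we use all $k$-subsets, then for every fixed $\pi$ the sets $\pi^{-1}(A_c)$ run over all $k$-subsets. In both cases, (2) holds on average over $\varphi$, and hence for some $\varphi$.

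*Case (a).* Both summands inside the bracket of (2) are at most $M_k/(4\varepsilon H(A))$. For the first, use $H(A)\le\tau_n$. For the second, use $\sum_{i\in A}N_i\le tk/H(A)$. The error is therefore at least $\mathbb E_A[2\varepsilon H(A)/M_k]=2\varepsilon$.

*Case (b).* Here $k\le2n/\kappa\le n/4$ and $m\le n/4$. By Lemma C.1, the set $A$ misses $[m]$ with probability at least $e^{-2mk/n}\ge e^{-4m/\kappa}\ge20\varepsilon/R^2$. On this event, the sum in (2) is zero. The error is again at least $2\varepsilon$. ∎

**Proof of Theorem 2.2.** Use all $k$-subsets, $\eta=0$ and $\varphi_c=R/\sqrt d$. By symmetry, the error does not depend on $\pi$, so take $\pi$ to be the identity. Suppose that the iterate after $K$ steps, completed within $t$ seconds, is an $\varepsilon$-solution. The batch size of worker $i$ is then at most $t/(K\tau_i)$. Put
$$Z:=\sum_i\omega_i^2\tau_i,\qquad\gamma_c:=a\sum_{i\in A_c}\omega_i,\qquad\zeta:=\frac{\sigma^2KZ}{2t}.$$
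Each step multiplies $x_c-\varphi_c$ by $1-\gamma_c$ and adds independent centered noise of variance at least $\zeta/d$.

The squared bias of coordinate $c$ is $(1-\gamma_c)^{2K}R^2/d$. It is at most $\varepsilon\le R^2/(4d)$, so $|1-\gamma_c|^K\le1/2$. This implies $0<\gamma_c<2$ and, by Bernoulli's inequality, $K\gamma_c\ge1/2$. The variance of coordinate $c$ is at least
$$\frac\zeta d\cdot\frac{1-(1-\gamma_c)^{2K}}{\gamma_c(2-\gamma_c)}\ge\frac{3\zeta}{8d\gamma_c}.$$

The average of the $\gamma_c$ is $\mu\sum_i\omega_i$. Apply Jensen's inequality, and then $K\gamma_c\ge1/2$ for the set $A_*:=\{n-k+1,\dots,n\}$:
$$\varepsilon\ge\frac{3\zeta}{8\mu\sum_i\omega_i}\ge\frac{3\sigma^2Z}{32\,t\mu a\,\big(\sum_i\omega_i\big)\big(\sum_{i\in A_*}\omega_i\big)}.$$
By Cauchy–Schwarz, $\sum_i\omega_i\le\sqrt{Zn/M_n}$ and $\sum_{i\in A_*}\omega_i\le\sqrt{Zk/H(A_*)}$. Substituting these bounds and $a=n\mu/k$ proves the claim. ∎

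## C Auxiliary Results

**Lemma C.1.** *Let $m\ge0$ and $r\ge1$ be integers with $m+r<n$. Put $\chi:=1+\frac m{n-m-r}$. A uniform $r$-subset $A$ of $[n]$ misses $[m]$ with probability at least $\chi^{-r}$. Moreover,*
$$\frac1{\Sigma_m}\le\frac{M_r}n\,\chi^{r+1}.$$

*Proof.* The probability equals $\prod_{i=0}^{r-1}(1-\frac m{n-i})\ge(1-\frac m{n-r})^r=\chi^{-r}$. Conditionally on this event, the mean of $1/H(A)$ is $\Sigma_m/(n-m)$. Jensen's inequality gives $M_r\ge\chi^{-r}(n-m)/\Sigma_m$. Finally, $n/(n-m)\le\chi$. ∎

The last lemma is the Malenia SGD bound, with the logarithm removed from its noise term by the standard device of growing batches.

**Lemma C.2.** *Under Assumptions 1.1–1.3 and for any assignment, an $\varepsilon$-solution can be found in time $O\big(\tau_n\kappa\ell+M_1\sigma^2/(n\mu^2\varepsilon)\big)$.*

*Proof.* Take $\lceil2\kappa\ell\rceil$ steps of size $1/L$, numbered $r=0,1,\dots$ from the last one. Step $r$ lasts
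$$t_r:=\tau_n+8\Big(1-\frac1{2\kappa}\Big)^r\frac{M_1\sigma^2}{nL\mu\varepsilon}$$
seconds. Worker $i$ averages $\lfloor t_r/\tau_i\rfloor\ge t_r/(2\tau_i)$ gradients, and the server averages the $n$ results. This estimate of $\nabla f$ is unbiased and has variance at most $2M_1\sigma^2/(nt_r)$.

Let $x_*$ be the solution closest to $x$. For convex $L$-smooth $f$ (Nesterov, 2018, Theorem 2.1.5),
$$\langle\nabla f(x),x-x_*\rangle\ge f(x)-f^*+\tfrac1{2L}\|\nabla f(x)\|^2.$$
Together with $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x)^2$, this gives
$$\|x-\tfrac1L\nabla f(x)-x_*\|^2\le(1-1/\kappa)\operatorname{dist}(x)^2.$$
Since $1-1/\kappa\le(1-\frac1{2\kappa})^2$, the final error is at most
$$e^{-2\ell}R^2+\sum_{r\ge0}\Big(1-\frac1\kappa\Big)^r\frac{2M_1\sigma^2}{nL^2t_r}\le\frac\varepsilon2+\frac\varepsilon{4\kappa}\sum_{r\ge0}\Big(1-\frac1{2\kappa}\Big)^r=\varepsilon.$$
The total time is at most $\lceil2\kappa\ell\rceil\tau_n+16M_1\sigma^2/(n\mu^2\varepsilon)$. ∎
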